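# Shortcut Gaps Force Out-of-Domain Errors at a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much out-of-domain accuracy a language model loses when it saves description length by reading outside the current subproblem. Yang, Li, McAllester and Srebro showed that a chain-of-thought (CoT) predictor shorter than the recursive learner's rule fails on at least one training frame posed alone. We replace this single failure by an optimal error rate. In their Transformer code, a gap of $\Delta$ bits over $n$ frames forces an error rate $\epsilon$ with $n\Phi(\epsilon)\ge(1-o(1))\Delta$, once $\Delta$ is superpolylogarithmic in the number and length of the frames. Here $\Phi$ is Fano's function, and the whole curve is attained. In universal description languages the bound extends to every simply generated context, and it has a converse. The posterior probability of invariance is $2^{-\Delta}$ up to polynomial factors, and about $\Delta/\epsilon$ further examples bring the error on familiar frames down to $\epsilon$, however complex the task is.

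## 1 Introduction

Occam's razor converts bits into errors. A rule of $k$ bits that fits $m$ independent examples has error about $k/m$ on their distribution (Blumer et al., 1987). Outside that distribution, a short rule may owe its brevity to a cue that is no longer there. This paper asks whether the bits saved by such a shortcut also convert into errors, and at what rate.

Recursive language models make the question precise. A CoT predictor reads the whole trace of a computation. A recursive model reads only the *active frame*, the text of the subproblem it is solving (Yang, Srebro and Li, 2026). Train both by minimum description length (MDL) on the same runs. The *shortcut gap* $\Delta$ is the number of bits by which the CoT rule is shorter. The main theorem of Yang, Li, McAllester and Srebro (2026), cited below as YLMS, says that if $\Delta>0$ then CoT errs on some training frame when that frame is presented alone.

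That theorem gives one error whether the gap is one bit or a million. It also concerns a single test format, and it has no converse. We address these three points in turn.

In §3 we prove the main result, for the Transformer code of YLMS. If there are $n$ training frames of length at most $T$, then for every $\eta\in(0,1]$,
$$
\Delta\le(1+\eta)\,n\,H(\text{correct token}\mid\text{CoT's token})+\bigl(\log(nT)/\eta\bigr)^{O(1)} .
$$
A gap linear in $n$ therefore forces a constant error rate, and we determine the best constant. The proof builds a Transformer that corrects CoT's mistakes at their entropy cost, with every weight charged. We also give complete recursive runs on which the gap provably occurs and CoT's final answers fall to chance.

§4 and §5 work in universal description languages. §4 shows that placing the frames in new surrounding text helps by at most the description length of the procedure that generates the text. §5 proves the converse. Up to a logarithmic term, $\Delta$ is the negative log posterior probability of invariance. It also replaces the complexity of the target in the Occam bound for retraining.

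The size of the gap thus measures both the damage that a shortcut must do and the data that suffices to remove it.

## 2 Background: Description Length and the Shortcut Gap

### 2.1 CoT and Recursive Learners

**Frames.** Fix a vocabulary $\Sigma$ of size $V$. It contains the control tokens $\langle\texttt{call}\rangle,\langle/\texttt{call}\rangle,\langle\texttt{return}\rangle,\langle/\texttt{return}\rangle$ and ordinary tokens including $0,1,\#$. Let $\Omega=\Sigma^*$, and let $\Omega_T$ be the set of sequences of length at most $T$. A *rule*, or predictor, is a map $\Omega\to\Sigma$. An *observation function* is an idempotent map $\Pi:\Omega\to\Omega$, and we call its values *frames*.

The main example is the active-frame map $\Pi_{\rm rec}$, which replays a sequence on a stack and returns the top entry. Each token is appended to the top entry. A completed block $\langle\texttt{call}\rangle q\langle/\texttt{call}\rangle$ is removed from it, and $q$ is pushed as a new entry. A completed block $\langle\texttt{return}\rangle a\langle/\texttt{return}\rangle$ pops a non-root entry and appends $a$ to its parent. Here $q$ and $a$ consist of ordinary tokens.

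**Learners.** A *description language* $\ell$ gives each rule a length $|p|_\ell\in[0,\infty]$, with $\sum_p2^{-|p|_\ell}\le1$ (Kraft's inequality). The target is $f=g\circ\Pi$ for a local rule $g$. For a finite training set $\mathcal X$, write
$$
\mathcal U=\Pi(\mathcal X),\qquad n=|\mathcal U|,\qquad N=|\mathcal X|,\qquad E=\Pi^{-1}(\mathcal U)\cap\Omega_T,
$$
where $T$ is any bound with $\mathcal X\cup\mathcal U\subseteq\Omega_T$. We assume $n,T\ge2$. The set $E$ consists of the sequences whose frame is familiar. It contains $\mathcal X$, and by idempotence it contains $\mathcal U$.

A rule is *consistent* if it equals $f$ on $\mathcal X$. The CoT learner returns a shortest consistent rule $\mathsf{MDL}_\ell(\mathcal X,f)$, with ties broken in any fixed way. The recursive learner finds $\hat g=\mathsf{MDL}_\ell(\mathcal U,g)$ and predicts with $\hat g\circ\Pi$. It makes no error on $E$.

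**Definition 1 (Shortcut Gap).** The gap of a finite-length predictor $\hat f$ is $\Delta(\hat f)=|\hat g|_\ell-|\hat f|_\ell$.

By Proposition 3 of YLMS, $|\hat g|_\ell$ is what they call the lifted length of the recursive learner's output. Their main theorem reads as follows.

**Theorem 1 (YLMS, Theorem 8).** *If $\hat f$ is consistent and $\Delta(\hat f)>0$, then $\hat f(u)\ne g(u)$ for some $u\in\mathcal U$.*

Such a frame $u$ is a *witness* to non-invariance: $\hat f$ is right on a training sequence with frame $u$, and wrong on $u$ itself.

### 2.2 Description Languages

For arbitrary $\ell$, one witness is all that can be had. Let $f'$ differ from $f$ at a single point of $\mathcal U\setminus\mathcal X$. Give $f'$ length $1$, give $f$ any larger length, and give all other rules infinite length. The gap is then as large as we like. A quantitative theorem must use some property of the language, and we consider two kinds.

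**The Transformer code.** YLMS describe a hard-attention Transformer by a shortest program for its architecture $\mathcal A$, followed by $b$ bits for each of its $W_{\mathcal A}$ learned parameters:
$$
|p|_\ell=\min_{(\mathcal A,\theta)\text{ realizing }p}\bigl(|\operatorname{code}(\mathcal A)|+bW_{\mathcal A}\bigr).
$$
Appendix C recalls the architecture and fixes our conventions.

**Universal languages.** A *table* is a map $\Omega_T\to\Sigma$, viewed as a finite object. Let $\mathsf K$ denote prefix Kolmogorov complexity.

**Definition 2 (Universal Language).** A language $\ell$ is *universal* if, for all $T\ge2$ and every table $h$ on $\Omega_T$, the shortest rule extending $h$ has length $\mathsf K(h)\pm O(\log T)$.

Program length on a universal prefix machine is an example. So is the Transformer code, provided an architecture may include arbitrary non-learned blocks with rational entries (Appendix C.3). The results of §3 do not need that provision.

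**Notation.** Logarithms are binary, and $H_2$ is binary entropy. Fano's function
$$
\Phi(\epsilon)=H_2(\epsilon)+\epsilon\log(V-1)
$$
increases from $0$ to $\log V$ on $[0,1-1/V]$, and $\Phi^{-1}$ is its inverse there. Constants depend only on $\Sigma$ and the language, and in §5 also on $\Pi$.

## 3 OOD Error: From One Witness to a Sharp Rate

### 3.1 The Error Forced by a Gap

We begin with the test used in Theorem 1, in which each training frame is presented alone.

**Theorem 2 (Shortcut Gap Forces an Error Rate).** *Let $\ell$ be the Transformer code. There is a constant $C$ such that the following holds for all $\Pi$, $g$, $\mathcal X$ and every finite-length predictor $\hat f$. Draw $u$ uniformly from $\mathcal U$, and put $Y=g(u)$, $\hat Y=\hat f(u)$ and $\epsilon=\Pr[\hat Y\ne Y]$. Then for every $\eta\in(0,1]$,*
$$
\Delta(\hat f)-\Bigl(\frac{\log(nT)}{\eta}\Bigr)^{C}\ \le\ (1+\eta)\,n\,H(Y\mid\hat Y)\ \le\ (1+\eta)\,n\,\Phi(\epsilon).
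\tag{1}
$$
*In particular, if $n\to\infty$, $\log T=n^{o(1)}$ and $\Delta(\hat f)\ge\alpha n$ for a constant $\alpha\in(0,\log V]$, then $\epsilon\ge\Phi^{-1}(\alpha)-o(1)$.*

When $\hat f$ is consistent, each of the $\epsilon n$ errors is a witness. The bound also covers sublinear gaps. Since $n\Phi(r/n)\le r\log(3Vn)$ for integers $r$, there are at least
$$
\frac{\Delta(\hat f)-(\log nT)^C}{2\log(3Vn)}
$$
witnesses. The remainder in (1) does not depend on the size or depth of $\hat f$, so the gap may be a tiny fraction of the model. For gaps below that remainder, we add nothing to Theorem 1.

The proof turns $\hat f$ into a local rule by correcting it. Listing the frames where it fails would be too expensive, since each can take $T\log V$ bits. The next lemma stores labels without storing the frames.

**Lemma 3 (Memorization at the Entropy).** *Let $S\subseteq\Omega_T$ have at most $n$ elements, carrying labels $y_u\in\Sigma$ of empirical entropy $H$. For every $\eta\in(0,1]$, some Transformer of description length at most*
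$$
(1+\eta)\,|S|\,H+\bigl(\log(nT)/\eta\bigr)^{O(1)}
$$
*outputs $y_u$ on every $u\in S$. Its logit vector is one-hot on every input. Every entry of its matrices and biases, including the zeros, is charged $b$ bits.*

The lemma is proved in Appendix D.

*Proof of Theorem 2.* For $a\in\Sigma$, let $S_a=\{u\in\mathcal U:\hat f(u)=a\}$. Apply Lemma 3 to $S_a$ with the labels $g(u)$, and call the resulting logit vector $h_a$. For empty $S_a$, use a constant network. The empirical entropy on $S_a$ is $H(Y\mid\hat Y=a)$, so these $V$ networks together cost at most
$$
(1+\eta)\,n\,H(Y\mid\hat Y)+\bigl(\log(nT)/\eta\bigr)^{O(1)} .
$$
Run them in separate lanes beside a shortest realization of $\hat f$, whose logit vector we call $z$. Define new logits by
$$
z'_y=\max_{a\in\Sigma}\ h_{a,y}\cdot\bigl(z_a+1+\|z\|_1\bigr).
$$
This takes a constant number of ReLU and product gates. The factors in parentheses are positive and are ordered as the $z_a$ are. Hence $z'$ has a unique maximizer, namely the token output by $h_a$ for $a=\arg\max z$.

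On $u\in S_a$ this token is $g(u)$. The combined Transformer therefore fits $g$ on $\mathcal U$, and its length is at least $|\hat g|_\ell$. Its length is also at most $|\hat f|_\ell$ plus the cost above plus $O(1)$. This proves the first inequality in (1). The second is Fano's inequality. For the last assertion, take $\eta=1/\log n$. ∎

### 3.2 Sharpness

The curve $\Phi^{-1}$ cannot be improved at any point, even for the exact MDL output.

**Theorem 4 (The Rate Is Sharp).** *Let $\ell$ be the Transformer code or a universal language, and let $\Pi=\Pi_{\rm rec}$. For all integers $n\ge2$ and $0\le r\le(1-1/V)n$, there are a target and a training set with $n$ frames and $T=O(\log n)$ for which $\hat f=\mathsf{MDL}_\ell(\mathcal X,f)$ errs on at most $r$ frames, although*
$$
\Delta(\hat f)\ge n\,\Phi(r/n)-(\log 2n)^{O(1)} .
$$

The training sets in Theorem 4 consist of selected prefixes. Large gaps also arise when the learners train on every step of complete runs, and the failure then reaches the final answer.

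**Proposition 5 (Separation on Complete Runs).** *With $\ell$ and $\Pi$ as in Theorem 4 and $k$ large, there are $2^k$ recursive runs of length $O(k^2)$, each calling a different subproblem, with the following properties. Train both MDL learners on every generated token of these runs, so that both reproduce all the runs exactly. Then, as $k\to\infty$:*

1. *$\Delta(\hat f)=(1+o(1))\,n$ and $H(Y\mid\hat Y)=1+o(1)$, so the first inequality of (1) is asymptotically tight.*
2. *When the subproblems are posed alone, the recursive learner returns the right final answer on all of them. CoT does so on at most a fraction $\frac12+2^{-k/3}$.*

Both proofs are in Appendix E. They place a hard-to-compress answer just outside the active frame, where only CoT can copy it.

## 4 Changing the Context: The Error Persists

A predictor trained on embedded frames might fail on bare frames only because their format is unfamiliar. In a universal language, a large gap excludes this explanation.

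**Definition 3 (Context Generator).** A *context generator* is a stochastic matrix $Q(x\mid u)$ on $\Omega_T$ with rational entries, such that $\Pi(x)=u$ whenever $u\in\mathcal U$ and $Q(x\mid u)>0$.

The identity matrix presents frames alone and has $\mathsf K(Q)=O(\log T)$. For further examples, take $\Pi_{\rm rec}$ and frames without closing tokens, as in well-formed runs, and enlarge $T$ as needed. Prefixing any number of empty calls changes the recursion depth, and again $\mathsf K(Q)=O(\log T)$. Prefixing an arbitrary text $c$ and then one empty call has $\mathsf K(Q)\le|c|\log V+O(\log T)$. If $c$ is random, only its distribution must be described. The recursive learner has zero error under every generator.

**Theorem 6 (Error in Every Simple Context).** *Let $\ell$ be universal, $\hat f$ any finite-length predictor, and $Q$ any context generator. Draw $u$ uniformly from $\mathcal U$ and $x\sim Q(\cdot\mid u)$. Put $Y=g(u)$, $\hat Y=\hat f(x)$ and $\epsilon=\Pr[\hat Y\ne Y]$. Then*
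$$
\Delta(\hat f)-\mathsf K(Q)-O(\log nT)\ \le\ n\,H(Y\mid\hat Y)\ \le\ n\,\Phi(\epsilon).
$$

The reason is that a local rule can generate a context for itself and consult $\hat f$ there. The term $\mathsf K(Q)$ cannot be dropped, because a generator that memorizes $\mathcal X$ can return each frame to its training context.

When $\Delta$ is much smaller than $n$, the forced errors are a small fraction of the frames, and different contexts could fail on different frames. Even so, one distribution over frames defeats all simple contexts together.

**Corollary 7 (A Hard Core for All Contexts).** *In the setting of Theorem 6, let $R\ge1$, $\gamma\in(0,\frac12)$, and let $1\le r\le n/2$ be an integer. Suppose that, for a sufficiently large constant $C$,*
$$
\Delta(\hat f)>n\,\Phi(r/n)+R\lceil\gamma^{-2}\ln n\rceil+C\log(nT/\gamma).
$$
*Then there is a distribution $\mu$ on $\mathcal U$ with $\max_u\mu(u)\le1/r$ such that every generator with $\mathsf K(Q)\le R$ satisfies*
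$$
\Pr_{u\sim\mu,\ x\sim Q(\cdot\mid u)}\bigl[\hat f(x)=g(u)\bigr]\le\tfrac12+\gamma .
$$

A gap of order $(r+R/\gamma^2)\log(nT)$ is enough for this conclusion. The proofs are in Appendix F.

## 5 The Converse: The Gap Is the Cost of Invariance

YLMS show by example that an MDL output can be non-invariant with no gap, so Theorem 1 has no literal converse. We show that such non-invariance is cheap to remove, and that the gap determines how likely invariance is among consistent rules.

Throughout this section $\ell$ is universal, and $\Pi$ is computable and never lengthens a sequence. Put $\hat f=\mathsf{MDL}_\ell(\mathcal X,f)$ and $\Delta=\Delta(\hat f)$.

**Posterior and retraining.** The *posterior* $\pi$ is the distribution on consistent tables with $\pi(h)\propto2^{-\mathsf K(h)}$. A consistent table is *invariant* if it equals $f$ on $E$. This is the invariance of YLMS, restricted to lengths at most $T$. For $Z\subseteq E$, the *retrained* predictor is $\hat f_Z=\mathsf{MDL}_\ell(\mathcal X\cup Z,f)$. Adding $Z$ changes neither $\mathcal U$ nor $\hat g$.

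**Theorem 8 (Two-Sided Bounds from the Gap).**

*(a) The posterior satisfies*
$$
\log\frac1{\pi(\text{invariant tables})}=\Delta\pm O(\log NT).
$$

*(b) Let $\mathcal D$ be any distribution on $E$, let $Z\sim\mathcal D^m$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
\Pr_{x\sim\mathcal D}\bigl[\hat f_Z(x)\ne f(x)\bigr]\le\frac{\bigl(\Delta+O(\log NT)\bigr)\ln2+\ln(1/\delta)}{m}.
$$

*(c) For every $Z\subseteq E$, with $r=|\Pi(Z)|$,*
$$
\Delta(\hat f_Z)\ge\Delta-nH_2(r/n)-r\log V-O(\log nT).
$$

The usual Occam bound would have $|\hat g|_\ell$ in part (b), where we have $\Delta$. No assumption is made on how $\mathcal X$ was sampled or on the complexity of $\mathcal D$. For instance, suppose the training set already contains the bare frames. Then $\Delta\le0$, and Theorem 1 is silent. Part (b) says that $O(\log(NT/\delta)/\epsilon)$ examples give error $\epsilon$ in any new distribution of contexts, whatever the complexity of the task.

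The proof, in Appendix F, rests on a counting fact. Only $2^{\Delta}(NT)^{O(1)}$ consistent tables are short enough to compete with the invariant one, since otherwise some consistent rule would be shorter than $\hat f$.

At the scale of $n$, these bounds give an equivalence.

**Corollary 9 (Persistent Failure Is Equivalent to a Linear Gap).** *Along any sequence of instances with $n\to\infty$ and $\log(NT)=o(n)$, the following are equivalent.*

1. *$\Delta=o(n)$.*
2. *For some $m=o(n)$, the expected error of $\hat f_Z$ under $\mathcal D$, with $Z\sim\mathcal D^m$, tends to zero uniformly over distributions $\mathcal D$ on $E$.*
3. *For some $Z\subseteq E$ with $|\Pi(Z)|=o(n)$, the predictor $\hat f_Z$ errs on $o(n)$ frames of $\mathcal U$.*

*If instead $\Delta\ge\alpha n$ for a constant $\alpha>0$, the rate in Theorem 8(b) is optimal. For large $n$ and every $m\ge n$, some $\mathcal D$ gives error $\Omega_\alpha(\Delta/m)$ with probability at least $\frac12$.*

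## 6 Conclusion

For Transformers, the bits that CoT saves by reading outside a frame reappear, to first order, as uncertainty about the correct token when the frame stands alone. In universal languages the same quantity controls other contexts, the posterior odds of invariance, and the cost of retraining. We have not proved these last statements for a code that charges for every weight and allows no free blocks. All the results concern description length, and they make no claim about which rule gradient descent finds.

## Appendix Table of Contents

- A. Related Work
- B. Background: Two Coding Lemmas
- C. Transformer Architecture
- D. Proof of Lemma 3 (Memorization at the Entropy)
- E. Proofs for §3.2 (Sharpness)
- F. Proofs for §4 and §5

## A Related Work

The closest work is YLMS, from which we take the setting, the Transformer code and the shortcut gap. The examples of §3.2 adapt the copy-answer shortcut in their experiments. Shortcuts and invariance are studied more broadly by Geirhos et al. (2020) and Arjovsky et al. (2019). Marty et al. (2026) compare the two-part code lengths of a few candidate models. They predict, and test empirically, that the data needed to abandon a spurious feature grows with the difference in complexity. Theorem 8 proves bounds of this kind for interpolating MDL over all rules.

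The nearest technical precedent is Theorem 3.1 of Manoj and Srebro (2023), which fits $n$ binary labels of empirical entropy $H$ by a program of length $nH+O(\log nT)$. They apply it to correct a reference predictor. For programs, binary labels and bare frames, the Fano form of our bound follows directly from their result, and Lemma 10 is their argument for a general distribution. Their decoder searches exhaustively and does not give a small network, which is why Theorem 2 needs Lemma 3. That lemma is a Transformer version of a compressed static function (Hreinsson et al., 2009; Belazzougui and Venturini, 2013), and Hermann et al. (2026) combine such structures with a learned predictor. We borrow one seed per bucket from perfect hashing (Belazzougui et al., 2009), and the limited-independence estimate from Even et al. (1992). Vardi et al. (2021) and Kajitsuka and Sato (2024) determine memorization capacity up to logarithmic factors, whereas a sharp error rate requires the leading constant.

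Lemma 11 is a form of the principle that many descriptions imply a simple one, due to Vereshchagin and Vitányi (2010). Its proof uses the dyadic blocks of algorithmic statistics (Vereshchagin and Shen, 2017), and Epstein (2022) gives related bounds for classifiers. Corollary 7 uses the minimax proof of the hard-core lemma, which Impagliazzo (1995) credits to Nisan. Our contribution is the sharp relation between gap and error for Transformers, its extension to generated contexts, and the converse.

## B Background: Two Coding Lemmas

In this appendix $S\subseteq\Omega_T$ is any labelled set of at most $N$ sequences, where $N\ge2$. A table *fits* $S$ if it gives every element its label. There are at most $2^M$ such labelled sets, where $M=N(T+2)\lceil\log V\rceil$. Listing $S$ therefore gives a fitting table of complexity at most $M+O(\log NT)$.

**Lemma 10 (Derandomization).** *Let $P$ be a distribution on tables with rational probabilities, and suppose a draw from $P$ fits $S$ with probability $p>0$. Then some table $h$ fitting $S$ has*
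$$
\mathsf K(h)\le\mathsf K(P)+\log(1/p)+O(\log NT).
$$

*Proof.* Let $j=\lceil\log(1/p)\rceil$. If $j>M$, list $S$. Otherwise draw $2^jM$ tables independently from $P$. A labelled set whose fitting probability is at least $2^{-j}$ is missed by all the draws with probability at most $e^{-M}$. Since $2^Me^{-M}<1$, some list of $2^jM$ tables contains a fit for every such set. The first list with this property is computable from $P,N,T,j$. The index of a table in it that fits $S$ takes $j+\lceil\log M\rceil$ bits. ∎

**Lemma 11 (Weight of the Fitting Tables).** *Let $k$ be the least complexity of a table fitting $S$, and let $w=\sum_{h\text{ fits }S}2^{-\mathsf K(h)}$. Then $2^{-k}\le w\le2^{-k}(NT)^{O(1)}$.*

*Proof.* The lower bound is one term of the sum. For the upper bound, run all programs in parallel and maintain a lower estimate of $2^{-\mathsf K(h)}$ for each table $h$ on $\Omega_T$, starting at zero. Whenever an estimate increases, assign to $h$ the next unused subinterval of $[0,1)$, of length equal to the increase. Eventually the subintervals cover some $[0,\omega)$, and each $h$ owns total length $2^{-\mathsf K(h)}$.

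Put $j=\lceil\log(2/w)\rceil$, so that $j\le k+1=O(NT)$. Rounding $\omega$ down to a multiple of $2^{-j}$ discards length at most $w/2$. What remains is a union of at most $j+1$ dyadic intervals, each of length at least $2^{-j}$. In one of them, say $I$ of length $2^{-i}$, the fitting tables own length at least $w/(2j+2)$.

Let $P$ be the law of the owner of a uniform point of $I$. Given $T$ and $I$, we can compute $P$ by running the process until $I$ is covered. Thus $\mathsf K(P)\le i+O(\log NT)$. A draw from $P$ fits $S$ with probability at least $2^iw/(2j+2)$. Lemma 10 now gives $k\le\log(1/w)+O(\log NT)$. ∎

## C Transformer Architecture

### C.1 Model and Conventions

We use the architecture of YLMS, Appendix C. The input is preceded by a start symbol. Each position begins with a token embedding plus a fixed positional embedding. A layer applies causal hard attention, with affine queries, keys and values, and then a position-wise ReLU network with product gates. The widths and the depths of these networks may vary from layer to layer. A decoding matrix gives logits at the last position. Arithmetic is exact.

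We make three conventions explicit.

1. **Weights.** Learned parameters range over a fixed set $\mathbb W$ of $2^b$ rationals containing $0$ and $\pm1$.
2. **Output.** A Transformer realizes a rule if the rule's value is always the unique largest logit. If ties are allowed instead, the proof of Theorem 2 applies whenever a shortest realization of $\hat f$ has no tie on $\mathcal U$.
3. **Lanes.** YLMS allow several hidden-state lanes, with uncharged copying. We use lanes to run a constant number of Transformers side by side and pass their logit vectors to a final feed-forward block. Parameter counts add. The combined architecture is computable from its parts, so its code length is at most the sum of theirs plus $O(1)$.

The networks in Lemmas 3 and 12 use one lane and no free blocks. Their positional embedding is $(i,i^2,0,\dots,0)$.

### C.2 Three Subroutines

All weights in this subsection lie in $\{0,\pm1\}$. Sizes count all entries of dense matrices.

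**Circuits.** On bits, $\neg a=1-a$ and $a\wedge a'=\operatorname{ReLU}(a+a'-1)$. Use one layer per gate and copy earlier values forward. A Boolean circuit with $s$ gates and inputs becomes a network of size $O(s^3)$.

**Integers and bits.** The map $(a,a)\mapsto(a+a,a+a)$ doubles a number. For integers $z$ and $t$,
$$
\mathbf 1[z\ge t]=\operatorname{ReLU}(z-t+1)-\operatorname{ReLU}(z-t).
\tag{2}
$$
Extracting the top bit, subtracting its value and repeating converts a $\lambda$-bit integer into bits, in size $\lambda^{O(1)}$. Doubling and adding converts back. On larger integers the extraction still outputs bits.

**Fetching.** Suppose position $i$ has computed an integer $j\ge0$. With query $(j,j,-1)$ and key $(t,t,t^2)$ at position $t$, the score is $j^2-(t-j)^2$. Its unique maximizer is the point of $\{1,\dots,i\}$ nearest to $j$. The head therefore copies from position $j$ whenever $1\le j\le i$, under any tie-breaking convention for attention. It writes into spare coordinates. If there is no residual connection, a second head with $j=i$ preserves the current state.

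**Lemma 12 (Circuits on Sequences).** *Suppose a table on $\Omega_T$ is computed by a Boolean circuit of size $s\ge T$ from the zero-padded one-hot encoding of its input. Then a Transformer of description length $s^{O(1)}$ realizes a rule extending the table.*

*Proof.* Fetch the first $T$ input tokens, use (2) to erase the fetches beyond the current position, and apply the circuit. Arrange the circuit so that its output is one-hot on all bit strings. ∎

### C.3 When the Transformer Code Is Universal

Suppose that all fixed ingredients of an architecture can be evaluated exactly from its specification, and that any block with rational entries may be declared non-learned. A description of a rule $p$, together with $T$, lets us compute its table. That table therefore has complexity at most $|p|_\ell+O(\log T)$.

Conversely, apply the construction of Lemma 12 to a lookup circuit for a table $h$, and declare the blocks non-learned. The resulting architecture is computable from $h$, and the description length is at most $\mathsf K(h)+O(1)$. So Definition 2 holds.

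## D Proof of Lemma 3 (Memorization at the Entropy)

**Proof idea.** We hash each sequence to a short fingerprint and divide the fingerprints into buckets, each holding about $\beta$ bits of label information. One pseudorandom family of labellings serves all the buckets. For each bucket, some seed of slightly more than $\beta$ bits selects a labelling that is correct there. The seeds are the columns of one weight matrix, which accounts for the main term.

We may assume $S$ is nonempty. Put $\lambda=\lceil\log(4Vn^2T)\rceil$ and $\mathbb F=\mathbb F_{2^\lambda}$. We identify field elements with $\lambda$-bit strings, and with integers in $[0,2^\lambda)$. Field operations have circuits of size $\lambda^{O(1)}$. Let $\beta\ge\lambda$ be an integer, chosen at the end.

**Step 1: Fingerprints.** Represent the tokens and the start symbol by distinct nonzero elements of $\mathbb F$. Distinct inputs $u$ then give distinct polynomials $\sum_iu_iX^i$ of degree at most $T+1$. Since $\binom n2(T+1)<2^\lambda$, there is a $\xi\in\mathbb F$ for which
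$$
\phi(u)=\sum_iu_i\xi^i
$$
is injective on $S$.

Position $i$ computes $u_i\xi^i$ from its token and the bits of $i$, by repeated squaring. In rounds $a=0,1,\dots,\lceil\log(T+1)\rceil-1$, each position $i>2^a$ fetches the value at position $i-2^a$ and adds it to its own in $\mathbb F$. The last position then holds $\phi(u)$. This stage has size $\lambda^{O(1)}$.

**Step 2: Buckets.** Let $q$ be the empirical distribution of the labels. Partition the integers in $[0,2^\lambda)$ into $V$ intervals, the one for $y$ having at least $\lfloor q(y)2^\lambda\rfloor$ elements. Let $\psi:\mathbb F\to\Sigma$ name the interval containing its argument, and let $\tilde q$ be the law of $\psi$ on a uniform element.

A label that occurs has $q(y)\ge1/n$, so
$$
\tilde q(y)\ge q(y)-2^{-\lambda}\ge q(y)\Bigl(1-\frac1{2n}\Bigr).
$$
The weights $w_u=\log(1/\tilde q(y_u))$ therefore satisfy
$$
0\le w_u\le\lambda,\qquad\sum_{u\in S}w_u\le|S|H+1 .
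$$
Scan $S$ in increasing order of fingerprint, and close a bucket as soon as its weight reaches $\beta$. Each bucket has weight at most $\beta+\lambda$. The number $s$ of buckets satisfies
$$
s\le n,\qquad s\le\frac{|S|H+1}{\beta}+1 .
\tag{3}
$$

**Step 3: A random polynomial fits a bucket.** Let $d=16\beta$, and let $P$ be a uniformly random polynomial over $\mathbb F$ of degree less than $d$. Say that $P$ *fits* a bucket if $\psi(P(\phi(u)))=y_u$ for all $u$ in it.

Fix a bucket. The events $\psi(P(\phi(u)))\ne y_u$ are $d$-wise independent. Their probabilities $\rho_u=1-2^{-w_u}\le w_u$ sum to at most $2\beta$. By the Bonferroni inequalities, the probability that none of them occurs lies between the inclusion–exclusion sums truncated at orders $d-1$ and $d$. These two sums are the same as for fully independent events, so they also bracket $\prod_u(1-\rho_u)\ge2^{-\beta-\lambda}$. They differ by at most
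$$
\frac{(\sum_u\rho_u)^d}{d!}\le\Bigl(\frac{2e\beta}{d}\Bigr)^d\le2^{-16\beta}.
$$
Hence $P$ fits the bucket with probability at least $2^{-\beta-\lambda-1}$.

**Step 4: Short seeds.** Let $\tau=\beta+2\lambda+1$. Choose a uniformly random binary $d\lambda\times\tau$ matrix $A$ and an independent uniform vector $v\in\mathbb F_2^{d\lambda}$. For $\sigma\in\mathbb F_2^\tau$, let $P_\sigma$ be the polynomial with coefficient string $A\sigma+v$.

The polynomials $P_\sigma$ are uniform and pairwise independent. The number that fit a given bucket has mean at least $2^\lambda$, and its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $2^{-\lambda}$. Since $s<2^\lambda$, we can fix $A$ and $v$ so that every bucket $t$ has a fitting seed $\sigma_t$.

**Step 5: The network.** After Step 1, one feed-forward network performs the following stages. It carries $\phi=\phi(u)$ along as a single integer.

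*Find the bucket.* Let $\theta_t$ be the least fingerprint in bucket $t$. The bucket index is $j=\sum_{t=1}^s\mathbf 1[\phi\ge\theta_t]$. By (2), one layer of $2s+O(1)$ units supplies all the terms. It reads $\phi$ and the constants $1,2,\dots,2^{\lambda-1}$, with the negated bits of $\theta_t$ as weights. A layer of constant width takes the sum. The size is $O(s\lambda)+\lambda^{O(1)}$.

*Make the index one-hot.* Compute the $\lambda$ bits of $j$ and their complements. The Hamming distance from $j$ to a fixed $t$ is a sum of $\lambda$ of these values, and $\mathbf 1[j=t]=\operatorname{ReLU}(1-\text{distance})$. The size is again $O(s\lambda)+\lambda^{O(1)}$.

*Read the seed.* Identify $\mathbb W$ with $\{0,1\}^b$. Multiply the one-hot vector by the $\lceil\tau/b\rceil\times s$ matrix whose column $t$ spells $\sigma_t$. Add a constant, carried in one extra unit, so that the ReLU clips nothing. Including the carried units and the biases, this layer costs
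$$
b\,\bigl(\tau/b+O(1)\bigr)\bigl(s+O(1)\bigr)=s\tau+O(s+\tau)
$$
bits. Each output takes one of $2^b$ fixed rational values. Clearing denominators, extracting bits and applying a constant-size circuit recovers its $b$-bit name. This yields $\sigma_j$, in further size $\beta^{O(1)}$.

*Decode.* A circuit of size $\beta^{O(1)}$, with $A$, $v$ and $\psi$ built in, outputs the one-hot vector of $\psi(P_{\sigma_j}(\phi))$.

On $u\in S$ the output is $y_u$, by Step 4. On any other input, including those longer than $T$, the thresholds still receive integers and the circuits still receive bits. If $j=0$, the matrix product is zero, which is a valid string over $\mathbb W$. So the output is always one-hot.

**Accounting.** The architecture is specified by $\beta^{O(1)}$ integers, each at most $O(n)+\beta^{O(1)}$, so its code has length $\beta^{O(1)}$. For some constant $C_1\ge1$, the whole description has length at most $s(\beta+C_1\lambda)+\beta^{O(1)}$. By (3), this is at most
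$$
\Bigl(1+\frac{C_1\lambda}{\beta}\Bigr)|S|H+\beta^{O(1)} .
$$
Take $\beta=\lceil C_1\lambda/\eta\rceil$. ∎

## E Proofs for §3.2 (Sharpness)

*Proof of Theorem 4.* Let $\mathcal U$ consist of $n$ binary strings of length $\lceil\log n\rceil$. The number of labellings of $\mathcal U$ with exactly $r$ labels different from $0$ is
$$
\binom nr(V-1)^r\ge\frac{2^{n\Phi(r/n)}}{n+1}.
$$
Different labellings need different rules. By Kraft's inequality, one of them, which we take as $g$, has $|\hat g|_\ell\ge n\Phi(r/n)-\log(n+1)$.

If $g(u)=0$, put $u$ itself in $\mathcal X$. Otherwise put in
$$
\operatorname{bin}(g(u))\ \langle\texttt{call}\rangle\,u\,\langle/\texttt{call}\rangle,
$$
where $\operatorname{bin}$ is a fixed-length binary code for tokens. Then $\Pi_{\rm rec}(\mathcal X)=\mathcal U$.

Consider the rule that decodes the leading bits when a call token is present, and outputs $0$ otherwise. It is consistent. By Lemma 12 or Definition 2, its table has an extension of length $(\log2n)^{O(1)}$, which gives the stated gap. Finally, $\mathcal X$ contains $n-r$ bare frames, so a consistent rule errs on at most $r$ frames. ∎

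*Proof of Proposition 5.* Let $L=k^2$. For each $q\in\{0,1\}^k$, draw $y_q\in\{0,1\}^L$ uniformly and independently, and let $a_q$ be its last bit. The run for $q$ has prompt $\#\,y_q\,q$ and continuation
$$
\langle\texttt{call}\rangle\,q\,\langle/\texttt{call}\rangle\ \ y_q\ \ \langle\texttt{return}\rangle\,a_q\,\langle/\texttt{return}\rangle\ \ \langle\texttt{return}\rangle\,a_q\,\langle/\texttt{return}\rangle .
$$
The set $\mathcal X$ contains the sequence preceding each token of each continuation. Root frames begin with the prompt, and child frames begin with $q$. No frame occurs twice, so the next tokens define a local rule $g$, and $n=2^k(L+k+8)$.

Each generated token is either a fixed control token or a copy of a prompt token, as determined by its position. By Lemma 12 or Definition 2, $|\hat f|_\ell\le k^{c}$ for a constant $c$, whatever the strings $y_q$ are.

In contrast, a rule that fits the frames determines every $y_q$, by generation from $q$. At most $2^{2^kL-k}$ rules have length below $2^kL-k$. So with probability at least $1-2^{-k}$, we have $|\hat g|_\ell\ge2^kL-k$ and hence $\Delta(\hat f)\ge(1-o(1))n$. All but $o(n)$ labels are bits, so $H(Y\mid\hat Y)\le H(Y)\le1+o(1)$. Theorem 2 or Theorem 6 supplies the two reverse inequalities, which proves part 1.

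On the prompt $q$ alone, the recursive learner meets only training frames and returns $a_q$. For any fixed rule, the answer returned on prompt $q$, if there is one, does not depend on the random strings. By Hoeffding's inequality, that rule is right on more than a fraction $\frac12+2^{-k/3}$ of the prompts with probability at most $\exp(-2\cdot2^{k/3})$. A union bound over the at most $2^{k^c}$ rules of length at most $k^c$ gives part 2 with probability $1-o(1)$. Fix strings for which both parts hold. ∎

## F Proofs for §4 and §5

### F.1 Generated Contexts

*Proof of Theorem 6.* We first round the conditional law of $Y$. For each $a$ with $\Pr[\hat Y=a]>0$, let $\Lambda(y\mid a)$ be proportional to $\lceil n\Pr[Y=y\mid\hat Y=a]\rceil$. Let the other rows of $\Lambda$ be uniform. Then $\Lambda$ has a description of $O(\log n)$ bits, and
$$
\Lambda(y\mid a)\ge\frac{n}{n+V}\Pr[Y=y\mid\hat Y=a].
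$$

Define a random table $h$ as follows. Independently for each $u\in\Omega_T$, draw $x\sim Q(\cdot\mid u)$ and then $h(u)\sim\Lambda(\cdot\mid\hat f(x))$. Its law $P$ is computable from $Q$, $\Lambda$ and the table of $\hat f$, so
$$
\mathsf K(P)\le|\hat f|_\ell+\mathsf K(Q)+O(\log nT).
$$
Let $p$ be the probability that $h=g$ on $\mathcal U$. By independence and Jensen's inequality,
$$
\log\frac1p=\sum_{u\in\mathcal U}-\log\mathbb E_{x\sim Q(\cdot\mid u)}\Lambda\bigl(g(u)\mid\hat f(x)\bigr)
\le n\,\mathbb E\bigl[-\log\Lambda(Y\mid\hat Y)\bigr]
\le nH(Y\mid\hat Y)+V\log e .
$$
Lemma 10, applied to the $n$ labelled frames, and universality give $|\hat g|_\ell\le\mathsf K(P)+\log(1/p)+O(\log nT)$. This is the first inequality of the theorem. The second is Fano's inequality. ∎

*Proof of Corollary 7.* There are finitely many generators with $\mathsf K(Q)\le R$, and we may assume there is at least one. The distributions $\mu$ with $\max\mu\le1/r$ form a compact convex set.

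Suppose that none of them has the stated property. By the minimax theorem, some mixture $\nu$ of these generators has accuracy above $\frac12+\gamma$ under every such $\mu$. The uniform distribution on any $r$ frames is allowed. So fewer than $r$ frames have accuracy at most $\frac12+\gamma$ under $\nu$.

Draw $J=\lceil\gamma^{-2}\ln n\rceil$ generators independently from $\nu$, and let $\bar Q$ be their average. On each of the other frames, Hoeffding's inequality shows that the accuracy under $\bar Q$ exceeds $\frac12$, except with probability $n^{-2}$. Fix a draw for which this holds on all of them.

Let $h(u)$ be the first most likely value of $\hat f(x)$ under $x\sim\bar Q(\cdot\mid u)$. This table errs on fewer than $r$ frames, and $\mathsf K(h)\le|\hat f|_\ell+JR+O(\log JT)$. Apply Theorem 6, with the identity generator, to a shortest rule extending $h$. We obtain
$$
|\hat g|_\ell\le|\hat f|_\ell+JR+n\Phi(r/n)+O(\log(nT/\gamma)),
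$$
contrary to the hypothesis. ∎

### F.2 The Converse

*Proof of Theorem 8.* Let $w$ be the total weight $\sum2^{-\mathsf K(h)}$ of the consistent tables. Lemma 11 and universality give
$$
\log(1/w)=|\hat f|_\ell\pm O(\log NT).
\tag{4}
$$
Let $h^*$ be the table of $\hat g\circ\Pi$. It equals $f$ on $E$. Since $\Pi$ is computable and maps $\Omega_T$ into itself,
$$
\mathsf K(h^*)\le|\hat g|_\ell+O(\log T).
\tag{5}
$$
In particular, $\Delta\ge-O(\log T)$.

*(a)* By (5), the invariant tables have total weight at least $2^{-|\hat g|_\ell-O(\log T)}$. Each of them equals $g$ on $\mathcal U$, because $\mathcal U\subseteq E$ and $\Pi$ fixes every frame. So Lemma 11, applied to the labelled frames, bounds their total weight by $2^{-|\hat g|_\ell+O(\log nT)}$. Divide by $w$ and use (4).

*(b)* A shortest rule extending $h^*$ fits $\mathcal X\cup Z$ for every $Z\subseteq E$. By (5) and universality, the table of $\hat f_Z$ therefore has complexity at most some $k=|\hat g|_\ell+O(\log T)$ that does not depend on $Z$. Let $\mathcal H$ be the set of tables that are consistent on $\mathcal X$ and have complexity at most $k$. Then $|\mathcal H|\,2^{-k}\le w$, and (4) gives
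$$
\log|\mathcal H|\le\Delta+O(\log NT).
$$
A member of $\mathcal H$ with error above $\epsilon$ under $\mathcal D$ fits $Z$ with probability at most $e^{-m\epsilon}$. Take $\epsilon=\ln(|\mathcal H|/\delta)/m$ and apply a union bound.

*(c)* We apply Lemma 10 twice. A table with independent $\mathrm{Bernoulli}(r/n)$ entries agrees on $\mathcal U$ with the indicator of $\Pi(Z)$ with probability $2^{-nH_2(r/n)}$. So some table $h_1$ agrees with this indicator on $\mathcal U$ and has $\mathsf K(h_1)\le nH_2(r/n)+O(\log nT)$. Using uniformly random tables, some $h_2$ equals $g$ on $\Pi(Z)$ and has $\mathsf K(h_2)\le r\log V+O(\log nT)$.

Consider the table that outputs $h_2(\Pi(x))$ when $h_1(\Pi(x))=1$, and $\hat f(x)$ otherwise. It equals $f$ on $\mathcal X\cup Z$. Hence
$$
|\hat f_Z|_\ell\le|\hat f|_\ell+nH_2(r/n)+r\log V+O(\log nT),
$$
which is the claim. ∎

*Proof of Corollary 9.* For $1\Rightarrow2$, put $B=|\Delta|+\log(NT)=o(n)$. Apply Theorem 8(b) with $m=\lceil\sqrt{nB}\,\rceil$ and $\delta=1/m$. The expected error is $O((B+\log m)/m)=o(1)$.

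For $2\Rightarrow3$, take $\mathcal D$ uniform on $\mathcal U$, and choose a sample whose error is at most the expectation.

For $3\Rightarrow1$, Theorem 6 with the identity generator gives $\Delta(\hat f_Z)\le o(n)$. Theorem 8(c) then gives $\Delta\le o(n)$. We saw above that $\Delta\ge-O(\log T)$.

Finally, suppose $\Delta\ge\alpha n$. Choose $\kappa\in(0,\frac14)$ with $H_2(2\kappa)+2\kappa\log V\le\alpha/2$. Let $\mathcal D$ draw a uniform frame from $\mathcal U$ with probability $\kappa n/m$, and a fixed element of $\mathcal X$ otherwise. By Markov's inequality, with probability at least $\frac12$ there are at most $2\kappa n$ draws of the first kind. Draws of the second kind do not change the training set.

On this event, Theorem 8(c) gives $\Delta(\hat f_Z)\ge\alpha n/2-o(n)$. By Theorem 6, for large $n$ the predictor $\hat f_Z$ errs on at least a fraction $\Phi^{-1}(\alpha/3)$ of $\mathcal U$. Its error under $\mathcal D$ is therefore at least $\kappa\,\Phi^{-1}(\alpha/3)\,n/m$. Theorem 6 also gives $\Delta\le n\log V+o(n)$, so this error is $\Omega_\alpha(\Delta/m)$. ∎
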